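# The Price of Convexity in Classification from Pairwise Similarities/Dissimilarities and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from pairs marked only as similar or dissimilar by minimizing a convex empirical risk. However, the known error bounds are divided by the gap $\theta$ between the two class priors, and one may ask whether a better convex loss would avoid this factor. In this paper, we show that the answer is governed by the number of outputs of the model. We consider noisy labels and Gaussian inputs whose dimension $d$ grows in proportion to the sample size. To reach excess risk $\varepsilon$, L2-regularized convex risk minimization over linear models with $k$ outputs needs

$$\Theta\big(d/\varepsilon+d\,(\theta^2\varepsilon)^{-1/k}\big)$$

pairs, with constants independent of $k$, $\theta$, and $\varepsilon$. The lower bound covers all convex losses of at most quadratic growth on similar pairs, dissimilar pairs, and unlabeled data. The upper bound is attained by a new least-squares method with a closed-form solution. Thus, the existing similar-dissimilar estimator is optimal up to a constant among one-output convex methods, while each additional output lowers the exponent of $1/\theta$.

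## 1 Introduction

When class labels are costly or sensitive, an annotator may still be able to say whether two examples belong to the same class. Bao et al. (2018) gave an unbiased estimator of the classification risk from similar pairs and unlabeled data (SU). Shimada et al. (2019) added dissimilar-unlabeled (DU) and similar-dissimilar (SD) estimators. They combined the three into SDU classification, showed that its objective is convex for suitable losses, and asked which combination is best.

All of their error bounds contain the factor $1/|\pi_+-\pi_-|$, where $\pi_\pm$ are the class priors. The same denominator appears in later estimators (Cao et al., 2021; Tate et al., 2026). Methods that work for balanced classes take a different form. Zhang and Yan (2007) fit a $d\times d$ matrix in place of a weight vector. Bao et al. (2022) minimize a non-convex loss of the product of two scores and then determine the sign in a second step.

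This leaves a large class of methods unexamined. A convex loss need not give an unbiased risk estimator. It may also couple the two points of a pair, which the SDU objectives do not, and it may train auxiliary outputs that are discarded at test time.

In this paper, we ask **whether any convex loss can remove the factor $1/|\pi_+-\pi_-|$**. With one output, none can. With $k$ outputs, the best convex method is as accurate as $k$ steps of power iteration, up to a constant factor per step.

Lower bounds over whole families of convex estimators are known for penalized regression (Celentano and Montanari, 2022) and for ordinary binary classification (Taheri et al., 2020). Both concern one output and pointwise supervision. Celentano et al. (2020) bound the error of first-order methods after a given number of iterations, whereas we study exact minimizers. Ramaswamy and Agarwal (2016) count the outputs that a convex surrogate needs for consistency. In our problem one output is already consistent, and the number of outputs instead determines the sample complexity. To our knowledge, no such hierarchy was known.

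We make the following contributions.

- We propose chained SD classification, a convex method with $k$ outputs that does not use the value of the class prior (Sec. 3).
- We prove a lower bound for all convex methods with $k$ outputs, including those that use unlabeled data and tune the loss on the sample (Sec. 4.1).
- We prove a matching upper bound for chained SD classification, which determines the sample complexity for every $k$ (Secs. 4.2 and 4.3).

## 2 Preliminary

This section fixes the statistical model and recalls SDU classification.

### 2.1 Problem Setting

Let $x\sim N(0,I_d)$ and $y\in\{\pm1\}$, with

$$\mathbf E[y\mid x]=\eta(u^\top x)$$

for an unknown unit vector $u$. Since the inputs are isotropic, their geometry says nothing about the classes. With $t\sim N(0,1)$, put

$$\theta:=\pi_+-\pi_-=\mathbf E[\eta(t)],\qquad \tau:=\mathbf E[t\,\eta(t)].$$

We call the majority class positive and assume $\theta>0$. For a fixed $h\in(0,1/2]$, we use two conditions.

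- **(A1)** $|\eta(t)|\le 1-h$ for all $t$.
- **(A2)** $\eta$ is $1/h$-Lipschitz, and $\operatorname{sign}(t)\,\eta(t)\ge h\min\{|t|,1\}$ for all $t$.

For example, let $[t]$ be $t$ clipped to $[-1,1]$. The links $\eta(t)=\frac12[t]+b\,|[t]|$ with $0<b\le1/6$ satisfy both conditions with $h=1/3$, and they realize every $\theta\in(0,0.1]$.

We write $\mathcal E(w,b)$ for the misclassification rate of $\operatorname{sign}(w^\top x+b)$ minus the Bayes error. The letters $c$ and $C$ denote positive constants that depend only on $h$ and may change between occurrences.

### 2.2 Generation Process of Training Data

We use the sampling scheme of Shimada et al. (2019). For $i=1,\dots,n$, two labeled examples $(x_i,y_i)$ and $(x_i',y_i')$ are drawn independently, and we observe $(x_i,x_i',s_i)$ with $s_i=y_iy_i'$. The $n_{\rm S}$ pairs with $s_i=+1$ form $\mathfrak D_{\rm S}$, and the other $n_{\rm D}$ pairs form $\mathfrak D_{\rm D}$. We also observe an independent set $\mathfrak D_{\rm U}$ of $n_{\rm U}$ unlabeled inputs.

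All limits are taken as

$$n\to\infty,\qquad d/n\to\kappa\in(0,1],\qquad n_{\rm U}=O(n),$$

with $\eta$ and the number of outputs fixed. The ratio $n_{\rm U}/n$ may be an arbitrarily large constant. "With high probability" means with probability tending to one.

### 2.3 SDU Classification

For a loss $\ell$, define $\mathcal L(z,y):=\{\pi_+\ell(z,y)-\pi_-\ell(z,-y)\}/\theta$.

**Proposition 1** (Theorem 1 in Shimada et al., 2019). *The risk of a score function $f$ satisfies*

$$\mathbf E[\ell(f(x),y)]=\tfrac12\mathbf E\big[\mathcal L(f(x),s)+\mathcal L(f(x'),s)\big].$$

SD classification minimizes an empirical version of the right-hand side. The SU and DU risks apply $\mathcal L$ to unlabeled inputs and apply $\pm\{\mathcal L(\cdot,+1)-\mathcal L(\cdot,-1)\}$ to paired inputs. SDU classification minimizes a convex combination of the three risks with an L2 penalty.

Suppose that $\ell$ is convex and $\ell(z,+1)-\ell(z,-1)=-z$, as holds for the squared and double hinge losses. Then $\mathcal L(z,y)=\ell(z,y)-\pi_-yz/\theta$, so every term of the SDU objective is convex in the scores.

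## 3 Proposed Method

We first define the class of methods to be compared, and then introduce a member that turns out to be optimal.

### 3.1 Convex Methods with $k$ Outputs

Consider the model $x\mapsto W^\top x$ with $W\in\mathbb R^{d\times k}$. A *convex loss* is a triple $L=(L_{\rm S},L_{\rm D},L_{\rm U})$ of convex functions on $\mathbb R^{2k}$, $\mathbb R^{2k}$, and $\mathbb R^k$ such that

$$\|L\|_*:=\max_{\bullet\in\{\rm S,D,U\}}\ \sup_z\frac{|L_\bullet(z)|}{1+|z|^2}<\infty .$$

For $\lambda>0$, let $\hat W_L$ minimize

$$\frac1n\Big\{\sum_{\mathfrak D_{\rm S}}L_{\rm S}(W^\top x,W^\top x')+\sum_{\mathfrak D_{\rm D}}L_{\rm D}(W^\top x,W^\top x')+\sum_{\mathfrak D_{\rm U}}L_{\rm U}(W^\top x)\Big\}+\frac\lambda2\|W\|_F^2. \tag{1}$$

**Definition 1.** A *convex method with $k$ outputs* fixes $\lambda>0$ and a family $\mathcal K$ of convex losses that is totally bounded in $\|\cdot\|_*$. Both may depend on $\eta$ and $\kappa$, but not on $n$. Using the data in any way, the method selects $\hat L\in\mathcal K$, a unit vector $\hat v\in\mathbb R^k$, and $\hat b\in\mathbb R$. It returns $\operatorname{sign}(\hat w^\top x+\hat b)$, where $\hat w=\hat W_{\hat L}\hat v$. We require that the weight vector does not vanish in the limit, that is, $1/|\hat w|=O_P(1)$.

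The SDU objectives with the squared or double hinge loss have the form (1) with $k=1$. The family $\mathcal K$ accommodates cross-validation of the combination weights and, by rescaling $L$, of the penalty. It also accommodates an estimated prior and a trained intercept that range over compact sets.

### 3.2 Chained SD Classification

Let $f_j(x)=w_j^\top x$ for $j=1,\dots,k$, and let $f_0\equiv1$. We propose to minimize

$$\hat R_k(W):=\frac1{2n}\sum_{i=1}^n\sum_{j=1}^k\Big\{\big(f_j(x_i)-s_if_{j-1}(x_i')\big)^2+\big(f_j(x_i')-s_if_{j-1}(x_i)\big)^2\Big\} \tag{2}$$

jointly over $w_1,\dots,w_k$, and to classify by $\operatorname{sign}f_k$. Each output is asked to agree with the previous one across a similar pair and to oppose it across a dissimilar pair. With an L2 penalty, (2) is an instance of (1) with $L_{\rm U}=0$.

For $\ell(z,y)=\frac14(yz-1)^2$, we have $\mathcal L(z,s)=\frac14(z-s/\theta)^2+\text{const}$. Hence the case $k=1$ gives the same classifier as SD classification with the squared loss, no intercept, and $P(s=+1)$ estimated by $n_{\rm S}/n$.

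### 3.3 Practical Implementation

Define

$$\hat\Sigma=\frac1{2n}\sum_i(x_ix_i^\top+x_i'x_i'^\top),\quad \hat\Sigma_\times=\frac1{2n}\sum_is_i(x_ix_i'^\top+x_i'x_i^\top),\quad \hat m=\frac1{2n}\sum_is_i(x_i+x_i'),$$

$$\chi_k(\nu)=2^{k-1}\prod_{j=1}^{\lfloor k/2\rfloor}\Big(1-\nu^2\cos^2\frac{(2j-1)\pi}{2k}\Big).$$

On $[-1,1]$, the function $\chi_k$ is positive and non-increasing in $|\nu|$. The next theorem does not require Gaussian inputs. All theorems are proved in Appendix A.

**Theorem 1.** *Suppose $\hat\Sigma\succ0$. Let $\psi_1,\dots,\psi_d$ be a $\hat\Sigma$-orthonormal basis with $\hat\Sigma_\times\psi_l=\nu_l\hat\Sigma\psi_l$. Then $|\nu_l|\le1$, the objective (2) is strongly convex, and its minimizer has last column*

$$\hat w_k=\sum_{l=1}^d\frac{\nu_l^{k-1}}{\chi_k(\nu_l)}\,(\hat m^\top\psi_l)\,\psi_l. \tag{3}$$

*Moreover, consider any distribution with $\theta>0$, finite $\Sigma:=\mathbf E[xx^\top]\succ0$, and $\mu:=\mathbf E[yx]\ne0$. The last column of the minimizer of $\mathbf E\hat R_k$ is a positive multiple of the supervised least-squares solution $\Sigma^{-1}\mu$.*

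One generalized eigendecomposition therefore yields the solutions for all $k$. They have the same population classifier and differ only in how they filter sampling noise.

## 4 Theoretical Analysis

We bound the error of all convex methods from below and that of chained SD classification from above. We then compare the two bounds.

### 4.1 Lower Bounds for Convex Methods

**Theorem 2.** *Assume (A1). For every $k\ge1$, every convex method with $k$ outputs satisfies, with high probability,*

$$\sin\angle(\hat w,u)\ \ge\ \frac13\min\Big\{1,\frac{(c\kappa)^{k/2}}{\theta}\Big\}. \tag{4}$$

*If (A2) also holds, then with high probability*

$$\mathcal E(\hat w,\hat b)\ \ge\ c\min\Big\{1,\ \kappa+\frac{(c\kappa)^k}{\theta^2}\Big\}. \tag{5}$$

The constants depend neither on the loss nor on the amount of unlabeled data.

The proof shows that the signal $\hat W^\top u$, measured in units of the noise in $\hat W$, solves a linear system of size at most $k$. The right-hand side has norm $O(\theta/\sqrt\kappa)$, and the matrix has norm $O(1/\sqrt\kappa)$. Convexity keeps its eigenvalues, and hence its determinant, away from zero. Its inverse can therefore gain at most $k-1$ further factors of order $1/\sqrt\kappa$.

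Inequality (4) requires no smoothness. Take $\eta(t)=\theta+\frac12\operatorname{sign}(t)$ with $\theta\le1/4$. By (4) and Lemma 1 in the appendix, every one-output convex method has excess risk at least a constant times

$$\min\Big\{1,\ \frac{1}{|\pi_+-\pi_-|}\sqrt{\frac dn}\Big\}.$$

This has the same dependence on the prior and on $n$ as the SD bound in Theorem 3 of Shimada et al. (2019).

### 4.2 Estimation Error Bounds for Chained SD Classification

**Theorem 3.** *Assume (A2) and $\kappa\le c$. For every $k\ge1$, there is $\lambda_0=\lambda_0(h,k,\kappa,\theta)>0$ with the following property. For each $\lambda\in[0,\lambda_0]$, the minimizer of $\hat R_k(W)+\frac\lambda2\|W\|_F^2$ satisfies $1/|\hat w_k|=O_P(1)$ and, with high probability,*

$$\mathcal E(\hat w_k,0)\ \le\ C\Big(\kappa+\frac{(C\kappa)^k}{\theta^2}\Big). \tag{6}$$

### 4.3 Comparison of the Bounds

Let $N_k(\varepsilon)$ be the infimum of $1/\kappa$ over those $\kappa$ for which some convex method with $k$ outputs has excess risk at most $\varepsilon$ with high probability. It is the number of pairs needed per dimension.

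**Corollary 1.** *Assume (A1) and (A2). There is $\varepsilon_0(h)>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\Big(\frac1\varepsilon+(\theta^2\varepsilon)^{-1/k}\Big)\le N_k(\varepsilon)\le C\Big(\frac1\varepsilon+(\theta^2\varepsilon)^{-1/k}\Big).$$

*Proof.* Let $c\le1$ be the constant in (5), and let $\varepsilon<c$. Excess risk at most $\varepsilon$ forces $c\kappa\le\varepsilon$ and $c(c\kappa)^k\le\theta^2\varepsilon$. These give $1/\kappa\ge c/\varepsilon$ and $1/\kappa\ge c^2(\theta^2\varepsilon)^{-1/k}$.

Conversely, let $C\ge1$ be the constant in (6), and take $1/\kappa=2C^2\{1/\varepsilon+(\theta^2\varepsilon)^{-1/k}\}$. Theorem 3 applies when $\varepsilon_0$ is small, and each of its two terms is at most $\varepsilon/2$. ∎

For $k=1$, the sample complexity is of order $d/(\theta^2\varepsilon)$, and SD classification attains it. Combining the SU, DU, and SD risks, abandoning unbiasedness, or coupling the two scores can gain only a constant factor in this model.

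For $k=2$, the sample complexity drops to order $d/\varepsilon+d/(\theta\sqrt\varepsilon)$. Once $k\ge1+2\log(1/\theta)/\log(1/\varepsilon)$, it reaches the usual parametric order $d/\varepsilon$. For fixed $\varepsilon$, order $\log(1/\theta)$ outputs are necessary and sufficient to keep $N_k(\varepsilon)$ bounded as $\theta\to0$.

These statements concern the cost per dimension at a fixed $\theta>0$. Deciding which side of a learned boundary is positive has a dimension-free cost (Bao et al., 2022), which is negligible in this limit.

## 5 Conclusion

We determined, up to constants, the sample complexity of convex risk minimization from similar pairs, dissimilar pairs, and unlabeled data for every number of outputs. The factor $1/|\pi_+-\pi_-|$ cannot be avoided with one output, and a chain of auxiliary outputs reduces it at the best possible rate.

The rates are asymptotic and concern linear models with Gaussian inputs, noisy labels, and L2 regularization. We did not treat noiseless labels or sharp constants, and we have not evaluated the method experimentally.

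## A Proofs of Theorems

### A.1 Preliminaries

For a positive semidefinite matrix $Q$, write $|v|_Q=(v^\top Qv)^{1/2}$.

**Lemma 1.** *Let $\beta=\angle(w,u)$. For every $b$, the classifiers $\operatorname{sign}(w^\top x+b)$ and $\operatorname{sign}(u^\top x)$ disagree with probability at least $(\sin\beta)/\pi$. Under (A2),*

$$\mathcal E(w,b)\ge\frac{h\sin^2\beta}{4\pi^2},\qquad \mathcal E(w,0)\le\frac{1-\cos\beta}{h}.$$

*Proof.* Put $t=u^\top x$. Among functions of $w^\top x$, a best predictor of $\operatorname{sign}t$ is one of $\pm\operatorname{sign}(w^\top x)$. Its error is $\min\{\beta,\pi-\beta\}/\pi\ge(\sin\beta)/\pi$.

Let $\Delta$ be the disagreement event and $p$ its probability, so that $\mathcal E=\mathbf E[|\eta(t)|1_\Delta]$. Since $P(|t|\le p/2)\le p/2$, we have $\mathcal E\ge hp^2/4$. For $b=0$, use $|\eta(t)|\le|t|/h$ and

$$2\mathbf E[|t|1_\Delta]=\mathbf E|t|-\mathbf E[t\operatorname{sign}(w^\top x)]=\sqrt{2/\pi}\,(1-\cos\beta).\qquad∎$$

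Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. Given $s$, the vector $\mathbf t=(u^\top x,u^\top x')$ has law $\gamma_s=\rho_s\gamma$, where

$$\rho_s(\mathbf t)=\frac{1+s\,\eta(t_1)\eta(t_2)}{1+s\theta^2}.$$

Under (A1), the numerator and denominator lie in $[h,2]$. Thus $\omega\le\rho_s\le1/\omega$ with $\omega:=h/2$. Both coordinates have mean

$$\bar t_s=\frac{s\theta\tau}{1+s\theta^2},\qquad |\bar t_s|\le\frac\theta h. \tag{7}$$

The Gaussian Poincaré inequality gives

$$\operatorname{Var}_{\gamma_s}\varphi\le\omega^{-1}\operatorname{Var}_\gamma\varphi\le\omega^{-2}\mathbf E_{\gamma_s}|\nabla\varphi|^2.$$

By tensorization, the Poincaré constant $\omega^{-2}$ is valid for the whole sample given $s_1,\dots,s_n$.

We also need a positive definite Stein kernel for $\gamma_s$. Fathi (2019) constructs such kernels in general. The following elementary construction gives the bounds we need.

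**Lemma 2.** *Under (A1), there is a symmetric matrix field $K$ with $\omega^3I\preceq K(z)\preceq5\omega^{-3}(1+|z|^2)I$ such that*

$$\operatorname{Cov}_{\gamma_s}(\mathbf t,\varphi(\mathbf t))=\mathbf E_{\gamma_s}[K\nabla\varphi]$$

*for every $C^1$ function $\varphi$ whose gradient grows at most polynomially.*

*Proof.* The covariance is the integral of $\frac12(\mathbf t-\mathbf t')(\varphi(\mathbf t)-\varphi(\mathbf t'))$ against $\gamma_s\otimes\gamma_s$. Split this measure as $\omega^2\gamma\otimes\gamma+\sigma$, where $0\le\sigma\le\omega^{-2}\gamma\otimes\gamma$. By Gaussian integration by parts, the first part contributes $\omega^2\mathbf E_\gamma\nabla\varphi$. The second contributes

$$\frac12\int_0^1\!\!\int(\mathbf t-\mathbf t')(\mathbf t-\mathbf t')^\top\nabla\varphi\big(r\mathbf t+(1-r)\mathbf t'\big)\,d\sigma\,dr=\int \mathsf M(dz)\nabla\varphi(z),$$

which defines a measure $\mathsf M$ with positive semidefinite values.

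Under $\gamma\otimes\gamma$, the point $z=r\mathbf t+(1-r)\mathbf t'$ has law $N(0,\varsigma^2I)$ with $\varsigma^2\in[1/2,1]$. Its density with respect to $\gamma$ is at most 2. Moreover,

$$\mathbf E\big[\tfrac12|\mathbf t-\mathbf t'|^2\mid z\big]\le\mathbf E\big[|\mathbf t|^2+|\mathbf t'|^2\mid z\big]=|z|^2/\varsigma^2+2 .$$

Hence $\operatorname{tr}(d\mathsf M/d\gamma)\le4\omega^{-2}(1+|z|^2)$. Take $K=(\omega^2I+d\mathsf M/d\gamma)/\rho_s$. ∎

The number of outputs enters the lower bound through the next lemma.

**Lemma 3.** *Let $Q\succeq0$ and $M$ be $k\times k$ matrices, and suppose that all eigenvalues of $I+M$ are real and at least $c_0\in(0,1]$. Let $(I+M)\alpha=m$, and suppose that for all $v,v'$,*

$$|v^\top m|\le b_0|v|_Q,\qquad |v^\top MQv'|\le b_1|v|_Q|v'|_Q .$$

*Then $|v^\top\alpha|\le b_0\,c_0^{-k}(1+b_1)^{k-1}|v|_Q$ for all $v$.*

*Proof.* If $Q=0$, then $m=0$ and $\alpha=0$. Otherwise write $Q=EE^\top$ with $E\in\mathbb R^{k\times r}$ injective, so that $|v|_Q=|E^\top v|$ and $E^\top$ is onto.

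The first hypothesis says that $m=Em_0$ with $|m_0|\le b_0$. The second says that $ME=EM_0$ with $\|M_0\|_{\rm op}\le b_1$. Every eigenvalue of $I+M_0$ is an eigenvalue of $I+M$, so $\det(I+M_0)\ge c_0^r$.

The singular values of $I+M_0$ are at most $1+b_1$, so the smallest is at least $c_0^r(1+b_1)^{1-r}$. The claim follows from $\alpha=E(I+M_0)^{-1}m_0$ and $r\le k$. ∎

### A.2 Proof of Theorem 1

Since

$$\hat\Sigma\pm\hat\Sigma_\times=\frac1{2n}\sum_i(x_i\pm s_ix_i')(x_i\pm s_ix_i')^\top\succeq0,$$

we have $|\nu_l|\le1$. Expand each $w_j$ in the basis $(\psi_l)$. Then $\hat R_k-1$ splits into a sum over $l$. If $v_j$ is the coefficient of $\psi_l$ in $w_j$ and $\nu=\nu_l$, the $l$-th term is

$$-2(\hat m^\top\psi_l)v_1+v_1^2+\sum_{j=2}^k\big(v_j^2-2\nu v_jv_{j-1}+v_{j-1}^2\big).$$

Its quadratic part is at least $v_1^2+\sum_{j\ge2}(|v_j|-|v_{j-1}|)^2$, so it is positive definite uniformly in $\nu$. Its matrix is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-\nu$.

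The determinants satisfy $\Delta_0=\Delta_1=1$ and $\Delta_k=2\Delta_{k-1}-\nu^2\Delta_{k-2}$. Thus $\Delta_k=\nu^kT_k(1/\nu)$, where $T_k$ is the Chebyshev polynomial. Factoring $T_k$ gives $\Delta_k=\chi_k(\nu)$. By Cramer's rule, $v_k=(\hat m^\top\psi_l)\nu^{k-1}/\chi_k(\nu)$, which proves (3).

In the population, $(\hat\Sigma,\hat\Sigma_\times,\hat m)$ is replaced by $(\Sigma,\mu\mu^\top,\theta\mu)$. Put $\nu=\mu^\top\Sigma^{-1}\mu>0$. Then $\psi_1=\Sigma^{-1}\mu/\sqrt\nu$ has eigenvalue $\nu$, and $\mu^\top\psi_l=0$ for $l\ge2$. The last column is therefore $\theta\nu^{k-1}\chi_k(\nu)^{-1}\Sigma^{-1}\mu$. ∎

### A.3 Proof of Theorem 2

We use two standard techniques for high-dimensional estimators: leave-one-out comparison (e.g., El Karoui, 2018), and Stein's identity applied to the optimality conditions (e.g., Bellec and Zhang, 2021).

Rescale the losses so that $\lambda=1$, and rotate so that $u=e_1$. Condition on $s_1,\dots,s_n$. The argument applies to every deterministic sequence of pair labels, so its conclusion also holds unconditionally.

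Stack the $N=2n+n_{\rm U}$ inputs as the rows $x_r^\top$ of $X\in\mathbb R^{N\times d}$. The rows form independent *blocks* $X_i$, each a pair or an unlabeled point, with loss $L_i$. Write $t_r=X_{r1}$. The other columns are standard Gaussian and independent of the first.

The variable $\Lambda=1+\|X\|_{\rm op}/\sqrt n$ has moments of every order bounded uniformly in $n$. We write $U\lesssim V$ if $U\le\mathrm{poly}(\Lambda)V$ for a polynomial independent of $n$. In this subsection, such polynomials and the constants in $O(\cdot)$ may depend on the losses and on $k$. The constant $C$ may not.

Let $\Gamma=\theta(C/\kappa)^{k/2}$. Under (A2), we also allow $\Gamma=C/\sqrt\kappa$. Define the Lipschitz function

$$\Phi(W)=\max_{|v|=1}\big\{|u^\top Wv|-\Gamma\,|(I-uu^\top)Wv|\big\}.$$

We will prove

$$\sup_{L\in\mathcal K}\Phi(\hat W_L)\le o_P(1). \tag{8}$$

This suffices. Dividing by $|\hat w|$ gives $|\cos\beta|\le\Gamma\sin\beta+o_P(1)$ for $\beta=\angle(\hat w,u)$. Since $|\cos\beta|+\sin\beta\ge1$, we get $\sin\beta\ge(1+\Gamma)^{-1}-o_P(1)$. The first value of $\Gamma$ gives (4). The two values together with Lemma 1 give (5).

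**Step 1: Reduction to one smooth loss.**

If $F,F'$ are 1-strongly convex with minimizers $W,W'$, then

$$\|W-W'\|_F^2\le(F-F')(W')-(F-F')(W). \tag{9}$$

Also, the distance from any point to $W$ is at most the norm of any subgradient of $F$ at that point.

A subgradient $g$ of a component of $L$ at $z$ satisfies $|g|\le5\|L\|_*(1+|z|)$. To see this, compare the values at $z$ and at $z+(1+|z|)g/|g|$. Using a subgradient of (1) at $0$, we obtain $\|\hat W_L\|_F\lesssim1$, and hence $\|X\hat W_L\|_F^2\lesssim n$, uniformly over $\mathcal K$. Then (9) gives $\|\hat W_L-\hat W_{L'}\|_F^2\lesssim\|L-L'\|_*$. By total boundedness, it suffices to prove (8) for a single $L$.

For $R>5\|L\|_*$, put $L_i^R(z)=\inf_{z'}\{L_i(z')+R|z-z'|\}$. This function is convex and $R$-Lipschitz. It lies between $L_i(0)-5\|L\|_*|z|$ and $L_i(z)$, and equals $L_i(z)$ when $5\|L\|_*(1+|z|)\le R$. Thus $\|L^R\|_*$ is bounded uniformly in $R$, and (9) yields

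$$\|\hat W_L-\hat W_{L^R}\|_F^2\le\frac{O(1)}{nR^2}\sum_i\big(1+|X_i\hat W_{L^R}|\big)^4. \tag{10}$$

Let $W^{-i}$ be the minimizer for $L^R$ with block $i$ removed. At $W^{-i}$, the full objective has a subgradient $X_i^\top g/n$ with $g\in\partial L_i^R(X_iW^{-i})$. Therefore

$$|X_i\hat W_{L^R}|\le\big(1+O(\|X_i\|_F^2/n)\big)\big(1+|X_iW^{-i}|\big).$$

The block $X_i$ is independent of $W^{-i}$, its density is at most $1/\omega$ times the Gaussian density, and $\|W^{-i}\|_F\lesssim1$. The right-hand side thus has a fourth moment bounded uniformly in $n$, $i$, and $R$. Hence the expectation of (10) is $O(R^{-2})$, uniformly in $n$.

Finally, convolution with a narrow Gaussian approximates $L^R$ uniformly by a smooth convex loss. Since $\Gamma$ does not depend on the loss, we may assume from now on that $L$ is smooth with bounded derivatives of orders one, two, and three.

**Step 2: Derivatives and concentration.**

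Write $W=\hat W_L$ and $Z=XW$. Let $A\in\mathbb R^{N\times k}$ and $\mathcal D\succeq0$ be the gradient and Hessian of $\sum_iL_i(Z_i)$ at $Z$. The rows $a_r$ of $A$ are bounded, and $\mathcal D$ is a bounded block-diagonal operator on $\mathbb R^{N\times k}$. Optimality gives

$$W=-X^\top A/n. \tag{11}$$

Let $\mathcal G$ be left multiplication by $XX^\top/n$, and put

$$J=(I+\mathcal D\mathcal G)^{-1}\mathcal D=\mathcal D^{1/2}(I+\mathcal D^{1/2}\mathcal G\mathcal D^{1/2})^{-1}\mathcal D^{1/2}.$$

Then $0\preceq J\preceq\mathcal D$. Denote the $k\times k$ blocks of $J$ by $J_{rr'}$.

By the implicit function theorem, $W$ is smooth in $X$. Let a dot denote the derivative in a direction $\dot X$. From $\dot A=\mathcal D\dot Z$ and (11),

$$\dot A=J\big[\dot XW-X\dot X^\top A/n\big]. \tag{12}$$

In particular, moving row $q$ alone in a direction $z\in\mathbb R^d$ gives

$$|\dot a_p-J_{pq}W^\top z|\lesssim|z|/\sqrt n. \tag{13}$$

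Equations (11) and (12) imply

$$\|\dot A\|_F+\sqrt n\,\|\dot W\|_F+\|\dot Z\|_F\lesssim\|\dot X\|_F .$$

Moreover, $\dot J=(I-J\mathcal G)\dot{\mathcal D}(I-\mathcal GJ)-J\dot{\mathcal G}J$. Bounded third derivatives give $\|\dot{\mathcal D}\|_F\lesssim\|\dot Z\|_F$, so $\|\dot J\|_F\lesssim\|\dot X\|_F$. The Jacobians of $A$ and $W$ have rank $O(n)$, and hence

$$\sum_{r,j}\mathbf E\Big\|\frac{\partial A}{\partial X_{rj}}\Big\|_F^2=O(n),\qquad \sum_{r,j}\mathbf E\Big\|\frac{\partial W}{\partial X_{rj}}\Big\|_F^2=O(1). \tag{14}$$

Let $V=(I-uu^\top)W$, and define

$$\hat\alpha=W^\top u,\qquad \hat Q=V^\top V,\qquad \hat H=I+\frac1n\sum_rJ_{rr}.$$

Each has norm $\lesssim1$ and derivative $\lesssim\|\dot X\|_F/\sqrt n$. By the Poincaré inequality, they are within $O(n^{-1/2})$ in $L^2$ of their means $\alpha$, $Q$, and $H$. Below we replace them by their means inside expectations. This costs $o(1)$, because the other factors have bounded moments.

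**Step 3: The signal equation.**

From here on, sums over $i$ run over pairs only, and $p,q\in i$ are the rows of pair $i$. Let $\tilde K^i$ be the kernel of Lemma 2 for $s_i$, evaluated at $(t_p)_{p\in i}$, minus the identity. Define

$$\Omega=\frac1n\sum_i\sum_{p\in i}\mathbf E[a_pa_p^\top],\qquad B=\frac1n\sum_i\sum_{p,q\in i}\mathbf E[\tilde K^i_{pq}J_{pq}],\qquad g=\frac1n\sum_i\bar t_{s_i}\sum_{p\in i}\mathbf E[a_p].$$

The first row of (11) reads $-\hat\alpha=\frac1n\sum_rt_ra_r$. Take expectations. Apply Gaussian integration by parts to each unlabeled row and Lemma 2 to each pair, conditionally on all other entries of $X$. By (13) with $z=u$,

$$(H+B)\alpha=-g+o(1),\qquad |v^\top g|\le\frac{\sqrt2\,\theta}{h}|v|_\Omega . \tag{15}$$

The inequality follows from (7) and the Cauchy–Schwarz inequality.

The matrix $B$ is symmetric. For each $v$, the $2\times2$ matrices $(v^\top J_{pq}v)_{p,q\in i}$ and $\tilde K^i+(1-\omega^3)I$ are positive semidefinite, so their inner product is non-negative. Summing over pairs gives

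$$H+B\succeq\omega^3H. \tag{16}$$

Under (A2), we can instead integrate by parts directly against $\rho_s\gamma$. This gives $\mathbf E[t_pa_p]=\mathbf E[\partial a_p/\partial t_p]+\mathbf E[a_p\,\partial_p\log\rho_s]$, where $|\partial_p\log\rho_s|\le h^{-2}$. Thus, for every fixed $v$,

$$|v^\top H\alpha|\le\sqrt2\,h^{-2}|v|_\Omega+o(1). \tag{17}$$

**Step 4: Large gradients force large noise.**

We show that, for every fixed $v$,

$$\kappa\,|v|_\Omega^2\le|Hv|_Q^2+o(1). \tag{18}$$

Fix $j\ge2$, and let $\xi$ be column $j$ of $X$. Put $\mathbf a=Av$, and let $\bar{\mathbf a}_j$ be its expectation over $\xi$ alone. For $\varphi=\xi^\top\bar{\mathbf a}_j$, Gaussian integration by parts gives

$$\mathbf E\big[\varphi\,(\xi^\top\mathbf a-\operatorname{div}_\xi\mathbf a)\big]=\mathbf E[\mathbf a^\top\bar{\mathbf a}_j]=\mathbf E|\bar{\mathbf a}_j|^2=\mathbf E\varphi^2 .$$

By the Cauchy–Schwarz inequality,

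$$\mathbf E|\bar{\mathbf a}_j|^2\le\mathbf E(\xi^\top\mathbf a-\operatorname{div}_\xi\mathbf a)^2. \tag{19}$$

Equations (11) and (12) give

$$\xi^\top\mathbf a-\operatorname{div}_\xi\mathbf a=-n\,v^\top\hat HW^\top e_j+\frac1n\sum_{l=1}^k\big\langle Ae_lv^\top,\ J[\xi e_l^\top]\big\rangle .$$

The last term has absolute value $\lesssim1$. Sum (19) over $j\ge2$ and divide by $n^2$. The right-hand side becomes $\mathbf E[v^\top\hat H\hat Q\hat Hv]+o(1)=|Hv|_Q^2+o(1)$.

For the left-hand side, the Gaussian Poincaré inequality in each column and (14) give

$$\sum_{j\ge2}\mathbf E|\bar{\mathbf a}_j|^2\ge(d-1)\mathbf E|\mathbf a|^2-O(n)\ge(d-1)n|v|_\Omega^2-O(n).$$

This proves (18).

**Step 5: Strong coupling forces large gradients.**

We show that, for fixed $v,v'$,

$$|v^\top BQv'|\le C|v|_\Omega|v'|_Q+o(1). \tag{20}$$

For a pair $i$, let $z_i$ be the expectation of $Vv'$ over the entries $X_{qj}$ with $q\in i$ and $j\ge2$. Its first coordinate is zero, and its moments are bounded by Jensen's inequality. The Poincaré inequality and (14) give

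$$\sum_i\mathbf E|Vv'-z_i|^2=O(1). \tag{21}$$

Given the remaining entries of $X$, both $\tilde K^i$ and $z_i$ are fixed. The two variables $\zeta_q=x_q^\top z_i$, $q\in i$, are then independent $N(0,|z_i|^2)$. Gaussian integration by parts and (13) give

$$\mathbf E\big[\tilde K^i_{pq}(v^\top a_p)\zeta_q\big]=\mathbf E\big[\tilde K^i_{pq}\,v^\top J_{pq}V^\top z_i\big]+O(n^{-1/2}).$$

When we average over $i$, (21) and Step 2 allow us to replace $V^\top z_i$ by $Qv'$. Hence

$$v^\top BQv'=\frac1n\sum_i\sum_{p\in i}\mathbf E\Big[(v^\top a_p)\sum_{q\in i}\tilde K^i_{pq}\zeta_q\Big]+o(1).$$

By the Cauchy–Schwarz inequality, the main term has absolute value at most

$$|v|_\Omega\Big(\frac1n\sum_i\mathbf E\big[\|\tilde K^i\|_F^2|z_i|^2\big]\Big)^{1/2}.$$

In the same way, $|z_i|^2$ may be replaced by $|v'|_Q^2$. Lemma 2 bounds $\mathbf E\|\tilde K^i\|_F^2$ in terms of $h$ alone. This proves (20).

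**Step 6: Conclusion.**

The quantities $\alpha,Q,H,B,\Omega,g$ are bounded and have fixed dimension. Every subsequence therefore has a further subsequence along which they converge. The limits satisfy $H\succeq I$, (15)–(18), and (20) without error terms.

By (18), $|H^{-1}v|_\Omega\le\kappa^{-1/2}|v|_Q$. Put $M=H^{-1}B$ and $m=-H^{-1}g$. Substituting $H^{-1}v$ for $v$ in (15) and (20) gives

$$(I+M)\alpha=m,\qquad |v^\top m|\le\frac{C\theta}{\sqrt\kappa}|v|_Q,\qquad |v^\top MQv'|\le\frac C{\sqrt\kappa}|v|_Q|v'|_Q .$$

The matrix $I+M$ is similar to $H^{-1/2}(H+B)H^{-1/2}$, whose eigenvalues are at least $\omega^3$ by (16). Lemma 3 and $\kappa\le1$ give

$$|v^\top\alpha|\le\theta(C/\kappa)^{k/2}|v|_Q\qquad\text{for all }v.$$

Under (A2), the same substitution in (17) gives $|v^\top\alpha|\le C\kappa^{-1/2}|v|_Q$.

Finally, $\Phi(W)=\max_{|v|=1}\{|v^\top\hat\alpha|-\Gamma|v|_{\hat Q}\}$ is continuous in $(\hat\alpha,\hat Q)$. Along each such subsequence, it converges in probability to a non-positive number. This proves (8). ∎

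### A.4 Proof of Theorem 3

Put $\epsilon=\sqrt\kappa$. In this subsection, the constants in $O(\epsilon)$ depend only on $h$, and matrix errors are in operator norm. Condition (A2) gives $h/2\le\tau\le\sqrt{2/\pi}$. We first take $\lambda=0$.

**Step 1: The spectrum.**

Let $P_\pm\in\mathbb R^{n\times d}$ have rows $(x_i\pm s_ix_i')^\top/2$. Let $\Sigma_\pm=P_\pm^\top P_\pm/n$, and let $b_\pm\in\mathbb R^n$ have entries $(s_i\pm1)/2$. Then

$$\hat\Sigma=\Sigma_++\Sigma_-,\qquad \hat\Sigma_\times=\Sigma_+-\Sigma_-,\qquad \hat m=(P_+^\top b_++P_-^\top b_-)/n .$$

The rows of each $P_\pm$ are i.i.d. with sub-Gaussian norm bounded by an absolute constant. For such rows and $d=O(n)$, the empirical second-moment matrix is within $O(\sqrt{d/n})$ of its mean with probability $1-e^{-\Omega(d)}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

The part of $\hat m$ orthogonal to $u$ is $N(0,I_{d-1}/2n)$, and $u^\top\hat m\to\theta\tau$ in probability. Thus, with high probability,

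$$\Sigma_\pm=\tfrac12(I\pm\tau^2uu^\top)+O(\epsilon),\qquad \hat m=\theta\tau u+O(\epsilon).$$

For small $\epsilon$, it follows that $\hat\Sigma^{-1/2}\hat\Sigma_\times\hat\Sigma^{-1/2}=\tau^2uu^\top+O(\epsilon)$. Let $\nu_1$ be the largest eigenvalue, and choose the sign of $\psi_1$ so that $u^\top\psi_1\ge0$. The Weyl and Davis–Kahan inequalities give

$$\nu_1=\tau^2+O(\epsilon),\qquad \max_{l\ge2}|\nu_l|=O(\epsilon),\qquad \psi_1=u+O(\epsilon).$$

By (3) and the monotonicity of $\chi_k$,

$$\hat w_k=\frac{\nu_1^{k-1}}{\chi_k(\nu_1)}\Big\{(\hat m^\top\psi_1)\psi_1+\sum_{l\ge2}c_l(\hat m^\top\psi_l)\psi_l\Big\},\qquad |c_l|\le(C\epsilon)^{k-1}. \tag{22}$$

For $l\ge2$, we have $\hat m^\top\psi_l=(\hat m-\theta\tau\hat\Sigma\psi_1)^\top\psi_l$, and the vector in parentheses is $O(\epsilon)$. The matrix $(\psi_1,\dots,\psi_d)$ has norm $\|\hat\Sigma^{-1/2}\|_{\rm op}\le2$. The sum in (22) therefore has norm at most $(C\epsilon)^k$.

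**Step 2: The leading coefficient.**

The estimate $\hat m^\top\psi_1=\theta\tau+O(\epsilon)$ is not sufficient, because $\theta$ may be much smaller than $\epsilon$. We need a relative error bound.

Decompose $b_\pm=g_\pm P_\pm u+r_\pm$, where $g_\pm\in\mathbb R$ and $r_\pm\perp P_\pm u$. By the law of large numbers,

$$b_\pm^\top P_\pm u/n\to\theta\tau/2,\qquad |P_\pm u|^2/n\to(1\pm\tau^2)/2 .$$

Hence $g_\pm\to\theta\tau/(1\pm\tau^2)$ in probability, and

$$\hat m^\top\psi_1=\sum_\pm g_\pm u^\top\Sigma_\pm\psi_1+\sum_\pm\frac{r_\pm^\top P_\pm\psi_1}{n}.$$

The first sum is $\theta\tau(1+O(\epsilon))+o_P(1)$.

For the second sum, condition on all $s_i$, $u^\top x_i$, and $u^\top x_i'$. The parts of $P_+$ and $P_-$ orthogonal to $u$ are then independent matrices with i.i.d. $N(0,1/2)$ entries. Let $\mathsf O$ be a uniformly random orthogonal matrix fixing $P_+u$. Replacing $P_+$ by $\mathsf OP_+$ preserves the conditional law and leaves $\Sigma_\pm$, and hence $\psi_1$, unchanged.

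The vector $\mathsf O^\top r_+$ is uniform on a sphere of radius at most $\sqrt n$ in a space of dimension $n-1$. Also, $|P_+\psi_1|^2\le n\psi_1^\top\hat\Sigma\psi_1=n$. Thus

$$\mathbf E\big[(r_+^\top P_+\psi_1/n)^2\big]\le\frac1{n-1},$$

and the same holds for $P_-$. We conclude that $\hat m^\top\psi_1\ge\theta\tau/2$ with high probability.

**Step 3: Conclusion.**

By (22), $\hat w_k$ is a positive multiple of $u+\delta$, where $|\delta|\le C\epsilon+(C\epsilon)^k/\theta$. Since $1-\cos\angle(u+\delta,u)\le2|\delta|^2$, Lemma 1 gives (6).

Equation (22), $\hat\Sigma$-orthonormality, and $\chi_k\le2^{k-1}$ also show that $|\hat w_k|$ is bounded below by a positive number independent of $n$, with high probability.

It remains to treat $\lambda>0$. On the same event, Appendix A.2 bounds the Hessian of $\hat R_k$ below by a positive constant depending only on $k$, and $|\hat m|$ is bounded. Adding the penalty therefore moves the minimizer by at most $C_k\lambda$, where $C_k$ is independent of $n$. Both conclusions persist for sufficiently small $\lambda$ after enlarging $C$. ∎
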